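# Critical Thresholds for Decentralized Event-Triggered Consensus of Linear Multi-agent Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Model-based event-triggered consensus is known to have a positive minimum inter-event time when the threshold $\theta(t)$ decays at an exponential rate strictly below the convergence rate $\rho$ of continuous communication. This paper studies how far that condition can be relaxed, for directed graphs and a constant delay. We assume that $\rho>0$ and that the open-loop agents have no eigenvalue with real part $-\rho$. Every continuous threshold that gives a positive minimum inter-event time from each initial state must satisfy $\int_0^\infty e^{\rho t}\theta(t)\,dt=\infty$. For a nondegenerate dominant mode, and thresholds whose logarithmic derivative converges, we give an explicit coefficient whose sign decides whether this bound is attained. If it is positive, the integral condition is also sufficient. This is the case for delay-free single integrators on every connected undirected graph. If it is negative, the strict inequality between the rates is necessary. On a delay-free directed ring of $N$ single integrators, the threshold $\beta e^{-\rho t}$ generates $O(t)$ events by time $t$ if $N\le3$. From generic large initial states, it generates $\Theta(t^{5/3})$ events if $N=4$ and $\Theta(t^2)$ events if $N\ge5$.

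## I. Introduction

Event-triggered broadcasting lets a group of agents reach agreement without continuous communication. In one of its simplest forms, an agent transmits when the error in the model of its state reaches a prescribed function of time. A smaller threshold gives a better convergence guarantee, but it may force the inter-event times to zero. An implementable design needs a positive minimum inter-event time (MIET), which is a stronger property than the absence of Zeno behavior [2].

We consider the protocol of Garcia, Cao, Wang, and Casbeer [1] for linear agents, directed graphs, and a constant delay. Its threshold is $\beta e^{-\lambda t}$. A positive MIET is proved in [1], for zero or small delays, when $\lambda$ is strictly below the decay rate of the continuous closed loop. Remark 2 of [1] asserts that larger $\lambda$ makes the inter-event times vanish, on the grounds that the lower bound derived there degenerates. The case of equal rates is not treated.

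The same strict inequality appears for single integrators in [3], for interconnected systems in [4], for linear agents in [5], and recently for observer-based control in [6, Theorem 1.6(ii)]. More general thresholds exclude Zeno behavior [7], and different, dynamic triggers provide a designable MIET [8]. The long-time behavior of inter-event times has been studied for single loops with state-dependent triggers [9], [10]. To our knowledge, no necessary and sufficient condition is available for a time-dependent threshold to give a positive MIET from every initial state, even for single integrators on undirected graphs.

This paper makes three contributions. First, we prove a lower bound on every continuous threshold with this property. Second, for a nondegenerate dominant mode and thresholds with a convergent logarithmic derivative, we obtain two exact criteria, selected by the sign of a coefficient $\kappa$. If $\kappa>0$, the threshold $e^{-\rho t}/(1+t)$ works, while $e^{-\rho t}/(1+t)^{a}$ fails for every $a>1$. If $\kappa<0$, even $(1+t)^{a}e^{-\rho t}$ fails for every $a$. The delay-free six-agent network of [1], with unit coupling gain, is of the second type. Third, for single-input agents on undirected graphs with a nondegenerate dominant mode, we show that $\kappa$ has the sign of the derivative of $\rho$ with respect to the delay. We do not settle the case $\kappa=0$ in general, but we analyze it for the directed ring of four agents.

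Earlier proofs use only the norm of the sampling error, whereas at equal rates its mean direction determines the outcome. Our computation of this mean is a rigorous version of the describing function idea [11]. The view of sampling as a delay is classical [12], and the acceleration of continuous consensus by delay was analyzed in [13].

Section II states the problem and Section III proves the lower bound. Section IV treats the critical rate, and Section V relates it to communication delays. Examples are given in Section VI and conclusions in Section VII.

## II. Preliminaries

*Notation.* We write $\mathrm j=\sqrt{-1}$, $\|\cdot\|$ for the Euclidean norm, and $^*$ for the conjugate transpose. Let $\operatorname{sgn}v=v/\|v\|$, with $\operatorname{sgn}0=0$. The block of a stacked vector $v$ that belongs to agent $i$ is $v_i$. Unless stated otherwise, constants $C$ and those in $O(\cdot)$ depend only on the *network*, meaning the graph, the agent matrices, the gains, and the delay.

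### A. Graph Theory

The $N\ge2$ agents communicate over a fixed directed graph with weights $a_{il}\ge0$ and Laplacian $\mathcal L$. Agent $l$ is a neighbor of agent $i$ if $a_{il}>0$. The graph is assumed to have a directed spanning tree, so zero is a simple eigenvalue of $\mathcal L$. The other eigenvalues are $\lambda_2,\dots,\lambda_N$, ordered by real part. Let $\Pi$ be the projection onto the range of $\mathcal L$ along the vector of ones. Then $\Pi\mathcal L=\mathcal L\Pi=\mathcal L$.

### B. Problem Statement

The agents have states $x_i\in\mathbb R^n$ and obey
$$
\dot x_i=Ax_i+Bu_i,\qquad u_i(t)=cFe^{Ad}\sum_l a_{il}\big(y_i(t-d)-y_l(t-d)\big), \tag{1}
$$
where $d\ge0$ is the delay. The model state is $y_i(t)=e^{A(t-t^i_k)}x_i(t^i_k)$ for $t\in[t^i_k,t^i_{k+1})$. Every agent transmits at $t^i_0=0$, and all signals are zero for $t<0$. Agent $i$ generates its next event when the error $e_i=y_i-x_i$ reaches
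$$
\|e_i(t)\|=\theta(t), \tag{2}
$$
where the threshold $\theta$ is continuous and positive. The delayed model in [1] equals $e^{Ad}y_i(t-d)$, so (1)–(2) is the protocol of [1] with a general threshold. We allow arbitrary real gains $c$ and $F$.

Put $\bar A=I_N\otimes A$ and $K=c\mathcal L\otimes BFe^{Ad}$. The disagreement $z=(\Pi\otimes I_n)x$ lies in $Z=\operatorname{range}(\mathcal L)\otimes\mathbb R^n$. Between events,
$$
\dot z=\bar Az+w,\qquad \dot e=\bar Ae-w,\qquad w(t)=Ky(t-d)=K(z+e)(t-d). \tag{3}
$$
Let $\Delta(s)=sI-\bar A-e^{-sd}K$ act on the complexification $Z_{\mathbb C}$. Its determinant is $\prod_{l\ge2}\chi_{\lambda_l}(s)$, where
$$
\chi_\mu(s)=\det\Delta_\mu(s),\qquad \Delta_\mu(s)=sI-A-c\mu BFe^{(A-sI)d}.
$$
The zeros of $\det\Delta$ are the *roots*. Let $-\rho$ be their largest real part, so that $\rho$ is the convergence rate under continuous communication with delay $d$. Roots with real part $-\rho$ are *dominant*.

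**Standing assumption.** The rate $\rho$ is positive, and $A$ has no eigenvalue with real part $-\rho$.

The second condition is automatic when $A$ has no stable eigenvalue.

We use the following standard facts [14]. Every right half-plane contains finitely many roots. Let $X(t)$ be the fundamental matrix, whose Laplace transform is $\Delta^{-1}$. If no root has real part $\sigma$, then $X(t)$ equals the sum of the residues of $e^{st}\Delta(s)^{-1}$ in $\operatorname{Re}s>\sigma$, up to an error of at most $C_\sigma e^{\sigma t}$. Moreover,
$$
z(t)=X(t)z(0)+\int_0^tX(t-s)Ke(s-d)\,ds. \tag{4}
$$
Since $\|e_i\|\le\theta$, equations (3)–(4) bound $\dot e$ on bounded time intervals. Hence no execution is Zeno. We write $\nu_i(t)$ for the number of events of agent $i$ in $(0,t]$.

We use three definitions.

- A threshold is *admissible* if every execution has a positive MIET. As in [1], the MIET may depend on $x(0)$.
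- A threshold is *regular with exponent* $\lambda\ge0$ if it is continuously differentiable and $\dot\theta/\theta\to-\lambda$.
- A statement holds for *generic large initial states* if it holds for $x(0)=Sx_0$, for every $x_0$ outside a proper subspace and all $S\ge S_0(x_0,\theta)$. By scaling, one may instead fix $x_0$ and use the threshold $\theta/S$.

The problem is to find the admissible thresholds. Throughout, we put
$$
g(t)=e^{\rho t}\theta(t),\qquad \varepsilon_i=e_i/\theta .
$$
For differentiable $\theta$, between events,
$$
\dot\varepsilon_i=\big(A-(\dot\theta/\theta)I\big)\varepsilon_i-w_i/\theta. \tag{5}
$$
The norm of $\varepsilon_i$ passes from $0$ to $1$ between consecutive events. A bound on $\dot\varepsilon$ therefore gives a positive MIET.

The argument of [1], [3] shows that a regular threshold with exponent $\lambda<\rho$ is admissible. Indeed, take $\lambda<\lambda'<\lambda''<\rho$. Up to constant factors, $\theta(s)\le e^{\lambda'(t-s)}\theta(t)$ for $s\le t$, and $\|X(t)\|\le e^{-\lambda''t}$. By (3)–(5), the signals $z/\theta$, $w/\theta$, and $\dot\varepsilon$ are then bounded.

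## III. A Lower Bound on Admissible Thresholds

Fix a dominant root $s_*$ and put $H=e^{-s_*d}K$. Choose a nonzero $\ell\in Z_{\mathbb C}$ such that $\ell^*\Delta(s_*)=0$ on $Z_{\mathbb C}$.

**Theorem 1.** *Under the standing assumption, for any continuous positive threshold, every execution with a positive MIET satisfies*
$$
|\ell^*z(0)|\le\sqrt N\,\|H^*\ell\|\int_0^\infty e^{\rho t}\theta(t)\,dt. \tag{6}
$$
*If the integral is finite, generic large initial states therefore have no positive MIET, and $\theta$ is not admissible.*

*Proof.* Write $\|v\|_\rho=\int_0^\infty e^{\rho t}\|v(t)\|\,dt$. We may assume that $\int g<\infty$, so that $\|e\|_\rho<\infty$. Let $\tau>0$ be a lower bound on the inter-event times. We first show that $\|w\|_\rho<\infty$.

Let $G$ be the matrix obtained by stacking $K,K\bar A,\dots,K\bar A^{n-1}$. Define
$$
v(t)=Gz(t-d),\qquad \tilde v(t)=Gy(t-d)=v(t)+Ge(t-d),
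$$
and $V(t)=\int_0^te^{\rho s}\|v(s)\|\,ds$. We have $\|w\|\le\|\tilde v\|$, and the Cayley–Hamilton theorem gives $\|G\bar Az\|\le C\|Gz\|$. The function $v$ is locally absolutely continuous on $[d,\infty)$, and (3) yields
$$
\int_d^te^{\rho s}\|\dot v(s)\|\,ds\le C\big(V(t)+\|e\|_\rho\big). \tag{7}
$$

Fix $0<\delta<\min\{\tau,1\}$. The instants $t^i_k$ and $t^i_k+d$ divide the time axis into pieces. Let $U$ be the union of the pieces of length at least $\delta'=\delta/(4N+2)$. An interval of length $\delta$ contains at most $2N$ of these instants, so at least half of it lies in $U$.

On every piece, the pair $(e(t),y(t-d))$ solves the same linear autonomous differential equation. If a solution of that equation has $e=0$ on an interval, then $w$ and all its derivatives vanish there, and so $\tilde v=0$. The solution space is finite dimensional. Hence
$$
\int_J\|\tilde v\|\le C_\delta\int_J\|e\|
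$$
for every interval $J$ of length $\delta'$ inside a piece. The set $U$ can be covered by such intervals with multiplicity at most two. Therefore $\int_Ue^{\rho t}\|v\|\,dt\le C_\delta\|e\|_\rho$.

On each interval $J\subset[d,\infty)$ of length $\delta$,
$$
\int_J\|v\|\le\delta\max_J\|v\|\le2\int_{J\cap U}\|v\|+\delta\int_J\|\dot v\|.
$$
The weight $e^{\rho t}$ varies by a factor of at most $e^\rho$ on $J$. Summing over consecutive intervals and using (7), we obtain
$$
V(t)\le C_\delta\|e\|_\rho+C\delta\big(V(t)+\|e\|_\rho\big),\qquad t=d+k\delta,
$$
where $C$ does not depend on $\delta$. Choosing $C\delta\le1/2$ shows that $V$ is bounded. Thus $\|w\|_\rho<\infty$.

The Laplace transforms $\hat w$ and $\hat e$ are consequently analytic in $\operatorname{Re}s>-\rho$ and continuous up to the boundary. For large $\operatorname{Re}s$, (3) gives
$$
\Delta(s)(sI-\bar A)^{-1}\big(z(0)+\hat w(s)\big)=z(0)+e^{-sd}K\hat e(s).
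$$
Since $s_*$ is not an eigenvalue of $A$, this identity extends to $s=s_*$ by analytic continuation and continuity. Multiplication by $\ell^*$ gives $\ell^*z(0)=-\ell^*H\hat e(s_*)$, which implies (6). $\square$

**Remark 1.** For $\theta=\beta e^{-\lambda t}$ with $\lambda>\rho$, Theorem 1 proves the loss of the MIET anticipated in [1, Remark 2], for generic large initial states. Among regular thresholds, only the exponent $\lambda=\rho$ remains to be decided.

## IV. Event-Triggered Consensus at the Critical Rate

The following two assumptions define a *nondegenerate dominant mode*.

**Assumption 1.** The only dominant roots are $s_*=-\rho+\mathrm j\omega$, with $\omega\ge0$, and its conjugate. The pole of $\Delta^{-1}$ at $s_*$ is simple.

If $\omega=0$, let $Q$ be the residue of $\Delta^{-1}$ at $s_*$, let $E=QZ$, and put $T=1$. If $\omega>0$, let $Q$ be twice the residue, let $E=QZ_{\mathbb C}$, and put $T=2\pi/\omega$. The space $E$ may have any dimension. For nonzero $p\in E$, define
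$$
h=Hp/\|p\|,\qquad b=(QH)^*p/\|p\|.
$$
The block $h_i$ describes how the dominant mode drives agent $i$. The block $b_i$ describes how the error of agent $i$ acts on that mode.

**Assumption 2.** For every nonzero $p\in E$ and every agent $i$ that has a neighbor, $h_i=0$ implies $b_i=0$.

This is an inclusion between the kernels of two linear maps on $E$, so it gives $\|b_i\|\le C\|h_i\|$ for these agents.

Put $f_i(t)=\operatorname{Re}(e^{\mathrm j\omega t}h_i)$ and $\phi_i(t)=\operatorname{Re}(e^{\mathrm j\omega t}b_i)$, and define
$$
\kappa(p)=\frac1{2T}\sum_{i=1}^N\int_0^T\phi_i^{\top}\operatorname{sgn}f_i\,dt,\qquad \bar f_i(p)=\frac1T\int_0^T\|f_i\|\,dt. \tag{8}
$$
Since $E\subset\ker\Delta(s_*)$, we have $Hp=(s_*I-\bar A)p$. By the standing assumption, $\sum_i\bar f_i$ is therefore bounded away from zero. If $s_*$ is a simple root, then $\kappa$ and $\bar f_i$ do not depend on $p$.

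**Theorem 2.** *Let the standing assumption and Assumptions 1 and 2 hold, and let $\theta$ be regular with exponent $\lambda$.*

*(i) If $\inf_p\kappa(p)>0$, then $\theta$ is admissible if and only if*
$$
\int_0^\infty e^{\rho t}\theta(t)\,dt=\infty. \tag{9}
$$
*When (9) holds, $z/\theta$ is bounded along every execution. If also $\lambda=\rho$, the inter-event times eventually exceed a positive constant that depends only on the network.*

*(ii) If $\sup_p\kappa(p)<0$, then $\theta$ is admissible if and only if $\lambda<\rho$. If, in addition, $s_*$ is a simple root and $\theta=\beta e^{-\rho t}$, then for generic large initial states*
$$
\lim_{t\to\infty}\frac{\nu_i(t)}{t^2}=\frac{|\kappa|\,\bar f_i}{2}. \tag{10}
$$

The proof uses two lemmas. A *reset signal* is a piecewise absolutely continuous function with values in the unit ball, which jumps to zero when its norm reaches one and has no other jumps. A *cycle* is an interval between consecutive resets.

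**Lemma 1.** *Let $f$ and $\phi$ be $D$-Lipschitz and bounded by $D$ on an interval $I$ of length $T$. Let $r\ge1$, and let $\varepsilon$ be a reset signal with $\|\dot\varepsilon+rf\|\le D$ between resets. Then the number of resets in $I$ is $r\int_I\|f\|+O(r^{3/4})$, and*
$$
\Big|\int_I\phi^{\top}\big(\varepsilon+\tfrac12\operatorname{sgn}f\big)\Big|\le Cr^{-1/4}+\frac32\int_{\{\|f\|<r^{-1/4}\}}\|\phi\|. \tag{11}
$$
*The constants depend only on $D$ and $T$.*

*Proof.* We may assume that $r$ is large. Divide $I$ into $\lceil\sqrt r\,\rceil$ equal cells.

Suppose that a cell $J$ contains a point $a$ with $\|f(a)\|\ge r^{-1/4}$. Put $\sigma=\operatorname{sgn}f(a)$ and $v=r\|f(a)\|\ge r^{3/4}$. On $J$ we have $f=f(a)+O(r^{-1/2})$. Hence
$$
\operatorname{sgn}f=\sigma+O(r^{-1/4}),\qquad \dot\varepsilon=-v\big(\sigma+O(r^{-1/4})\big).
$$
A cycle inside $J$ therefore has length $(1+O(r^{-1/4}))/v$, and the mean of $\varepsilon$ over it is $-\sigma/2+O(r^{-1/4})$. The rest of $J$ consists of at most two reset-free intervals. Each has length at most $4/v=O(r^{-1/4}|J|)$.

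Since $\phi$ varies by $O(r^{-1/2})$ on $J$, this cell contributes $O(r^{-1/4}|J|)$ to (11). It contains $v|J|+O(r^{1/4})=r\int_J\|f\|+O(r^{1/4})$ resets.

On any other cell $J$, we have $\|f\|<r^{-1/4}$ and $\|\dot\varepsilon\|=O(r^{3/4})$. Its contribution to (11) is covered by the last term. Both its number of resets and $r\int_J\|f\|$ are $O(r^{1/4})$. Summing over the cells proves the lemma. $\square$

Define the amplitude $p(t)\in E$ of the dominant mode by
$$
p(0)=Qz(0),\qquad \dot p=e^{-s_*t}QHe=g(t)e^{-\mathrm j\omega t}QH\varepsilon. \tag{12}
$$
Put $r(t)=\|p(t)\|/g(t)$ and $\eta(t)=\sup_{s\ge t}|\dot g(s)/g(s)|$. For a regular threshold with exponent $\rho$, we have $\eta(t)\to0$.

**Lemma 2.** *Let Assumptions 1 and 2 hold, and let $\theta$ be regular with exponent $\rho$. There are $\gamma>0$ and $t_1$, both independent of $x(0)$, with the following property. Let*
$$
t\ge t_0:=\max\{t_1,\ \gamma^{-1}\ln(1+\|z(0)\|)\},
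$$
*and write $r=r(t)$ and $\eta=\eta(t)$. Then, for $s\in[t,t+T]$,*
$$
\|z(s)\|/\theta(s)+\|\dot\varepsilon(s)\|+r(s)\le C(1+r). \tag{13}
$$
*If $r\ge1$, then, with $\kappa$ and $\bar f_i$ evaluated at $p(t)$,*
$$
\|p(t+T)\|-\|p(t)\|=-Tg(t)\big(\kappa+O(r^{-1/4}+\eta)\big), \tag{14}
$$
$$
r(t+T)=r-T\kappa+O(r^{-1/4}+\eta r), \tag{15}
$$
$$
\nu_i(t+T)-\nu_i(t)=Tr\big(\bar f_i+O(r^{-1/4}+\eta)\big). \tag{16}
$$

*Proof.* By Assumption 1, there is $\gamma>0$ such that
$$
X(t)=\operatorname{Re}(e^{s_*t}Q)+O(e^{-(\rho+2\gamma)t}).
$$
Define
$$
\Phi(t)=\|z(0)\|e^{-2\gamma t}+g(t-d)+\int_0^te^{-2\gamma(t-s)}g(s)\,ds.
$$
For $t\ge2d$, substitution in (4) gives
$$
\begin{aligned}
z(t)&=\operatorname{Re}\big(e^{s_*t}p(t-d)\big)+O(e^{-\rho t}\Phi(t)),\\
w(t)&=\operatorname{Re}\big(e^{s_*t}Hp(t-2d)\big)+O(e^{-\rho t}\Phi(t)).
\end{aligned}
$$
By (12), both $p(t-d)$ and $p(t-2d)$ equal $p(t)+O(\Phi(t))$.

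Since $\dot g/g\to0$, the last two terms of $\Phi$ are asymptotic to $g(t)$ and $g(t)/(2\gamma)$, and eventually $g(t)\ge e^{-\gamma t}$. The first term is at most $e^{-\gamma t}$ for $t\ge t_0$. We can thus choose $t_1\ge2d$ so that $\eta\le1$ and $\Phi\le(3+1/\gamma)g$ on $[t_0,\infty)$. On that interval,
$$
\frac{z}{\theta}=\frac{\operatorname{Re}(e^{\mathrm j\omega t}p)}{g}+O(1),\qquad \frac{w}{\theta}=\frac{\operatorname{Re}(e^{\mathrm j\omega t}Hp)}{g}+O(1).
$$
For $s\in[t,t+T]$ we have $|\ln(g(s)/g(t))|\le\eta T$ and $p(s)=p(t)+O(g(t))$. Together with (5), these estimates give (13).

Now let $r\ge1$, and take $f_i$ and $\phi_i$ at $p(t)$. The same estimates give
$$
\dot\varepsilon_i(s)=-r\,\frac{g(t)}{g(s)}f_i(s)+O(1). \tag{17}
$$
For any $v$ and any $p\ne0$,
$$
0\le\|p+v\|-\|p\|-\frac{\operatorname{Re}(p^*v)}{\|p\|}\le\frac{\|v\|^2}{2\|p\|}.
$$
Applying this to (12), we obtain
$$
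\frac{\|p(t+T)\|-\|p(t)\|}{g(t)}=\sum_i\int_t^{t+T}\phi_i^{\top}\varepsilon_i\,ds+O(r^{-1}+\eta). \tag{18}
$$

An agent without neighbors has $\varepsilon_i=0$ and $f_i=0$. It contributes nothing to (8) or (18), and it has no events. For every other agent, apply Lemma 1 to (17).

If $h_i=0$, then $\phi_i=0$ by Assumption 2. Otherwise, consider a coordinate of $h_i$ of largest modulus. The corresponding coordinate of $f_i$ is a sinusoid or a constant with amplitude at least $\|h_i\|/\sqrt n$. Hence the exceptional set in (11) has measure at most $Cr^{-1/4}/\|h_i\|$. Since $\|\phi_i\|\le C\|h_i\|$, the right side of (11) is $O(r^{-1/4})$ in both cases.

The sum in (18) is therefore $-T\kappa+O(r^{-1/4})$, which proves (14). Division by $g(t+T)$ gives (15). The count of resets in Lemma 1 gives (16). $\square$

*Proof of Theorem 2.* Section II covers $\lambda<\rho$. Theorem 1 covers every case in which (9) fails, including $\lambda>\rho$. We may therefore assume that $\lambda=\rho$ and that (9) holds.

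(i) Let $\kappa_0=\inf\kappa$. Choose $R\ge1$ so large that, for $r\ge R$, the terms of order $r^{-1/4}$ in (14)–(15) change $\kappa$ by at most $\kappa_0/4$. Put $R'=C(1+R)$, with $C\ge1$ from (13). Both numbers depend only on the network. Since $\eta\to0$, the following hold for all sufficiently large $t$.

- If $r(t)\ge R$, then $\|p(t+T)\|\le\|p(t)\|-T\kappa_0g(t)/2$, by (14).
- If $R\le r(t)\le R'$, then $r(t+T)\le r(t)$, by (15).
- If $r(t)\le R$, then $r(t+T)\le R'$, by (13).

Condition (9) implies $\sum_kg(t+kT)=\infty$. Because $\|p\|\ge0$, the first statement forces $r(t+kT)<R$ for some $k$. The other two statements keep all later terms of this sequence at most $R'$. By (13), $z/\theta$ and $\dot\varepsilon$ are eventually bounded by a constant of the network. Only finitely many events occur before that time, so (i) follows.

(ii) Let $x(0)=Sx_0$ with $Q(\Pi\otimes I_n)x_0\ne0$. As $S\to\infty$, we have $t_0\sim\gamma^{-1}\ln S$. Since $g$ is subexponential, both $g(t_0)$ and $\int_0^{t_0}g$ are $o(S)$. It follows from (12) that
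$$
r(t_0)\to\infty\quad\text{as }S\to\infty. \tag{19}
$$
This step does not use the sign of $\kappa$.

Put $\kappa_0=-\sup\kappa$. By (15), there is $R$ such that $t\ge t_0$ and $r(t)\ge R$ imply
$$
r(t+T)\ge(1-C\eta(t))\,r(t)+T\kappa_0/2. \tag{20}
$$
Take $S$ so large that $r(t_0)\ge R$ and $C\eta(t_0)\le\min\{1,T\kappa_0/(2R)\}$. By induction, $r(t_0+kT)\ge R$ for all $k$.

For any $\delta\in(0,1)$, we eventually have $C\eta\le\delta$. Then (20) gives $\liminf_kr(t_0+kT)\ge T\kappa_0/(2\delta)$. Hence $r(t_0+kT)\to\infty$. By (16), the total number of events in the corresponding windows tends to infinity, so there is no positive MIET.

Finally, let $s_*$ be simple and $g=\beta$. Then $\eta=0$, and (15) gives $r(t_0+kT)\sim|\kappa|kT$. Summing (16) proves (10). $\square$

**Remark 2.** When events are frequent, the error $e_i$ is a sawtooth with mean close to $-\frac12\theta\operatorname{sgn}w_i$. The size of this mean does not depend on the size of $w_i$. If $\kappa>0$, it acts on the amplitude $p$ like dry friction of strength $\kappa g(t)$. Condition (9) says that this friction can remove any initial amplitude. If $\kappa<0$, the same mechanism feeds the dominant mode.

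## V. The Critical Rate and Communication Delays

In the cases below, $s_*$ is a simple zero of some $\chi_\mu$, so it depends smoothly on the delay in (1). Write $\rho'=-\operatorname{Re}(\partial s_*/\partial d)$.

**Theorem 3.** *Let the standing assumption hold, and let $s_*$ and $\bar s_*$ be the only dominant roots. Suppose that the agents have a single input or that $\omega=0$. Suppose also that one of the following holds.*

*(a) The graph is undirected, and $s_*$ is a zero of $\chi_\mu$ for exactly one nonzero eigenvalue $\mu$ of $\mathcal L$. This zero is simple, while $\mu$ may have any multiplicity.*

*(b) The root $s_*$ is simple, $\omega>0$, and all $\|h_i\|$ are equal.*

*Then Assumptions 1 and 2 hold. Theorem 2(i) applies if $\rho'>0$, and Theorem 2(ii) applies if $\rho'<0$. In case (b), the limit in (10) equals $2|\rho'|/\pi^2$.*

*Proof.* For a single input, $h_i$ is a complex multiple of the real vector $B$. Put $\xi=2/\pi$ if $\omega>0$ and $\xi=1$ if $\omega=0$. In both cases, the mean of $e^{-\mathrm j\omega t}\operatorname{sgn}f_i$ is $\xi\operatorname{sgn}h_i$. Thus (8) becomes
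$$
\kappa=\frac\xi2\sum_{i:\,h_i\ne0}\frac{\operatorname{Re}(b_i^*h_i)}{\|h_i\|},\qquad \bar f_i=\xi\|h_i\|. \tag{21}
$$

Consider (b). The pole is simple and no $h_i$ vanishes, so both assumptions hold. Let $q$ and $\ell$ be right and left null vectors of $\Delta(s_*)$, normalized by $\|q\|=1$ and $\ell^*\Delta'(s_*)q=1$. Then $Q=2q\ell^*$.

At $s=s_*$ we have $\partial\Delta/\partial d=H(s_*I-\bar A)$, and $(s_*I-\bar A)q=Hq$. Differentiating $\Delta q=0$ with respect to $d$ and multiplying by $\ell^*$ gives
$$
\rho'=\operatorname{Re}(\ell^*H^2q).
$$
For $p=q$, we have $h=Hq$ and $b=2H^*\ell$. By (21), $\kappa=\xi\rho'/\|h_1\|$ and $\kappa\bar f_i=4\rho'/\pi^2$.

Consider (a). Choose $q$ and $\ell$ in the same way for $\Delta_\mu$, and put $H_\mu=c\mu BFe^{(A-s_*I)d}$. The same calculation gives $\rho'=\operatorname{Re}(\ell^*H_\mu^2q)$. Also, $H_\mu q=(s_*I-A)q\ne0$.

Since $\mathcal L$ is symmetric, the pole of $\Delta^{-1}$ is simple, with residue $\Pi_\mu\otimes q\ell^*$. Here $\Pi_\mu$ is the orthogonal projection onto the $\mu$-eigenspace. A unit vector in $E$ has the form $p=v\otimes q$, with $v$ a unit vector in that eigenspace. For this vector,
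$$
h_i=v_iH_\mu q,\qquad b_i=\alpha\, v_iH_\mu^*\ell,
$$
where $\alpha=1$ if $\omega=0$ and $\alpha=2$ otherwise. Assumption 2 follows, and (21) gives
$$
\kappa(p)=\frac{\alpha\xi\sum_i|v_i|}{2\|H_\mu q\|}\,\rho'.
$$
Since $\sum_i|v_i|\ge1$, the proof is complete. $\square$

**Corollary 1.** *Consider single integrators ($A=0$, $B=1$, $cF=-1$) without delay on a connected undirected graph. A regular threshold is admissible if and only if*
$$
\int_0^\infty e^{\lambda_2t}\theta(t)\,dt=\infty.
$$

*Proof.* For single integrators, $\chi_\mu(s)=s+\mu e^{-sd}$. Implicit differentiation gives
$$
\rho'=\operatorname{Re}\frac{s_*^2}{1+s_*d}. \tag{22}
$$
At $d=0$, Theorem 3(a) applies with $s_*=-\lambda_2$ and $\rho'=\lambda_2^2>0$. $\square$

**Remark 3.** In Corollary 1, take $\theta=\beta e^{-\lambda_2t}/(1+t)$. Every execution then has a positive MIET, and $te^{\lambda_2t}\|z(t)\|$ is bounded. Under continuous communication, $e^{\lambda_2t}\|z(t)\|$ generically tends to a positive limit. The event-triggered protocol therefore converges strictly faster, in contrast with the expectation expressed in [1, Remark 4].

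**Remark 4.** Both alternatives of Theorem 2 occur for single integrators on every connected undirected graph. Continuous consensus holds exactly for $d<\pi/(2\lambda_N)$ [15]. As $d$ approaches this value, $s_*\to\mathrm j\lambda_N$, and (22) gives $\rho'\to-\lambda_N^2/(1+\pi^2/4)$. For delays just below this value, a regular threshold is therefore admissible only if $\lambda<\rho$.

## VI. Examples

### A. Directed Rings

Let $\dot x_i=y_{i+1}-y_i$, with indices modulo $N$ and no delay. Then $s_*=e^{2\pi\mathrm j/N}-1$ and $\rho=1-\cos(2\pi/N)$.

**Theorem 4.** *On this ring, let $\theta=\beta e^{-\rho t}$. If $N\le3$, the threshold is admissible. If $N\ge4$, then for generic large initial states every agent satisfies, as $t\to\infty$,*
$$
\nu_i(t)=\Theta(t^{5/3})\quad\text{if }N=4,\qquad\quad \nu_i(t)\sim\frac8{\pi^2}\sin^2\!\Big(\frac\pi N\Big)\cos\!\Big(\frac{2\pi}N\Big)\,t^2\quad\text{if }N\ge5.
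$$

For $N=4$ the coefficient $\kappa$ vanishes. The next term comes from the few slow cycles near the instants at which an agent reverses direction. The following lemma shows that this term has a fixed sign, whatever the timing of the resets.

**Lemma 3.** *There are an absolute integer $M$ and an absolute constant $C_0$ with the following property. Let $f(t)=2^{-1/2}\cos(t-t')$, let $I$ have length $2\pi M$, and let $\varepsilon$ be a scalar reset signal on $I$ with $|\dot\varepsilon+rf|\le D$. If $r\ge r_0(D)$, then*
$$
r^{-1/2}\le\int_I\dot f\,\varepsilon\,dt\le C_0r^{-1/2}.
$$

*Proof.* In this proof, $C$ and $C_1$ are absolute constants. Constants in $O(\cdot)$ may depend on $D$ and $M$.

Let $J$ be a reset-free interval of length $\tau\le1$. The function $f$ changes sign at most once on $J$, so $r\int_J|f|\le4+D\tau$. Since $f$ is a sinusoid of fixed amplitude, $\tau(|f(t)|+\tau)\le C\int_J|f|$ for every $t\in J$. For large $r$, these inequalities exclude $\tau=1$ and give $D\tau\le1/2$. Every reset-free interval therefore satisfies
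$$
\tau\le C\min\{r^{-1/2},\ (r|f(t)|)^{-1}\},\qquad t\in J. \tag{23}
$$
Integrating (23) and its square over $I$, we obtain for the sums over all cycles
$$
\sum\tau^2=O(r^{-1}\ln r),\qquad \sum r\tau^3\le CMr^{-1/2}. \tag{24}
$$

For a cycle $[a,a']$ of length $\tau$, put $\alpha=\dot f(a)$ and
$$
W=\int_a^{a'}\dot f\,\varepsilon\,dt+\tfrac12\big(|f(a')|-|f(a)|\big).
$$
Changing the signs of both $f$ and $\varepsilon$ leaves $W$ unchanged. We may thus assume that $\varepsilon$ ends the cycle at $-1$. Since $r\tau^2\le C$, we have $\dot\varepsilon=-r(f(a)+\alpha(t-a))+O(1)$ on the cycle. Integration gives
$$
f(a)=\frac1{r\tau}-\frac{\alpha\tau}2+O(r^{-1}),\qquad
\varepsilon(t)=-\frac{t-a}\tau+\frac{r\alpha}2(t-a)(a'-t)+O(\tau).
$$
With $f^-=\max\{-f,0\}$, it follows that
$$
W=\frac{r\alpha^2\tau^3}{12}+f^-(a')-f^-(a)+O(\tau^2).
$$

If the cycle contains no zero of $f$, then $f>0$ on it, because $r\int_a^{a'}f\ge1-D\tau>0$. Both terms involving $f^-$ then vanish.

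If the cycle contains a zero, then $|f|\le\tau$ on it and $|\alpha|\ge1/2$. Moreover, $1\le r\tau^2+D\tau$, so $\tau\ge r^{-1/2}/2$. Hence $r^{-1}\le4\tau^2$ and $f^-(a')\le4r\tau^3$. The inequality between the arithmetic and geometric means gives
$$
\frac{|\alpha|\tau}2\le\frac{r\alpha^2\tau^3}{16}+\frac1{r\tau},
$$
and so $f^-(a)\le r\alpha^2\tau^3/16+O(\tau^2)$.

In both cases,
$$
\frac{r\alpha^2\tau^3}{48}-O(\tau^2)\le W\le5r\tau^3+O(\tau^2). \tag{25}
$$

Now sum over the cycles. The terms involving $|f|$ telescope, and $f$ takes the same value at the two ends of $I$. By (23), the two uncovered end intervals have length at most $Cr^{-1/2}$. Thus
$$
\Big|\int_I\dot f\,\varepsilon\,dt-\sum W\Big|\le C_1r^{-1/2}.
$$
At least $2M-2$ cycles contain a zero of $f$. Each of them has $r\alpha^2\tau^3/48\ge r^{-1/2}/1536$. Fix $M$ with $(2M-2)/1536\ge C_1+2$. The lemma then follows from (24) and (25). $\square$

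*Proof of Theorem 4.* The case $N=2$ is covered by Corollary 1. For $N\ge3$, the dominant pair is simple and all entries of its eigenvector have the same modulus. Theorem 3(b) applies, and (22) gives
$$
\rho'=\operatorname{Re}(s_*^2)=-4\sin^2(\pi/N)\cos(2\pi/N).
$$
This proves the claims for $N=3$ and $N\ge5$.

Let $N=4$, so that $s_*=-1+\mathrm j$ and $\bar s_*=\mathrm js_*$. The Laplacian is normal, so $QH=2s_*qq^*$ for a unit eigenvector $q$. Consequently $b=2\mathrm jh$, $\phi_i=2\dot f_i$, and $|h_i|=2^{-1/2}$.

The proof of Lemma 2 remains valid when $T$ is a fixed multiple of the period. Take $T=2\pi M$, and note that $g$ is constant. Then (17) and (18) read
$$
\dot\varepsilon_i=-rf_i+O(1),\qquad r(t+T)-r(t)=2\sum_i\int_t^{t+T}\dot f_i\,\varepsilon_i\,ds+O(r^{-1}).
$$
By Lemma 3, $r(t+T)-r(t)$ lies between two positive constant multiples of $r(t)^{-1/2}$ whenever $r(t)$ is large. By (19), $r(t_0)$ is large for generic large initial states, and it then stays large along the sequence $t_0+kT$. Along this sequence, the increments of $r^{3/2}$ lie between two positive constants. Hence $r(t_0+kT)=\Theta(k^{2/3})$, and summing (16) gives $\nu_i(t)=\Theta(t^{5/3})$. $\square$

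### B. A Network of Six Unstable Agents

The example in [1] has $F=-B^{\top}P$ and
$$
A=\begin{bmatrix}0.192&-0.439\\0.431&0.108\end{bmatrix},\quad
B=\begin{bmatrix}-1.45\\0.93\end{bmatrix},\quad
P=\begin{bmatrix}0.6174&0.1385\\0.1385&0.2754\end{bmatrix}.
$$
The neighbor sets of agents $1,\dots,6$ are $\{3\},\{1\},\{2,6\},\{3\},\{2,6\},\{2\}$, with unit weights. The nonzero Laplacian eigenvalues are $1$, $2$, $2$, and $(3\pm\mathrm j\sqrt3)/2$. We take $d=0$ and $c=1$, the smallest coupling gain allowed in [1]. The decimals below are rounded values of closed-form expressions.

We have
$$
\chi_\mu(s)=s^2-0.3s+0.2099+\mu(1.1627s+0.1485).
$$
The largest real parts of the zeros for $\mu=1$ and $\mu=2$ are $-0.431$ and $-0.292$. For $\mu=(3+\mathrm j\sqrt3)/2$, the rightmost zero is $s_*=-0.245+0.123\,\mathrm j$. The dominant pair is therefore simple and $\rho=0.245$, consistent with the rate $0.24$ used in [1].

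The number $\zeta=1-\mu$ is a cube root of unity, and the corresponding Laplacian eigenvector is $(\zeta^2,\zeta,1,\zeta^2,1,1)$. Its entries have equal modulus, so Theorem 3(b) applies. At $d=0$ we have $\partial\chi_\mu/\partial d=\mu FB\det(sI-A)$, and hence
$$
\rho'=\operatorname{Re}\frac{\mu FB\det(s_*I-A)}{\chi_\mu'(s_*)}=-0.339.
$$
For this network, a regular threshold is thus admissible exactly when its exponent is strictly below $\rho$. With $\theta=\beta e^{-\rho t}$ and a generic large initial state, each agent satisfies $\nu_i(t)/t^2\to2|\rho'|/\pi^2\approx0.069$. This limit depends on neither $\beta$ nor the size of the initial state.

## VII. Conclusions

Under the standing assumption, no continuous threshold with $\int_0^\infty e^{\rho t}\theta\,dt<\infty$ gives the protocol of [1] a positive MIET from every initial state. For regular thresholds and a nondegenerate dominant mode, this bound is exact when $\kappa$ is uniformly positive. When $\kappa$ is uniformly negative, the strict inequality $\lambda<\rho$ cannot be relaxed. Both cases occur, and a change of delay can move a network from one to the other. The critical exponent remains open for degenerate dominant modes and, apart from the exponential threshold on the four-agent ring, for coefficients $\kappa$ that vanish or change sign.
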